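# Twice differentiability of the distance function along a normal ray

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance function from a closed subset of $\mathbf R^n$ with respect to a strictly convex $\mathscr C^1$-norm. For $n\ge3$ and five classes of norms, we determine exactly which subsets of a bounded normal ray can be the set of its points of pointwise twice differentiability. For uniformly convex $\mathscr C^2$-norms only the empty set and the whole ray occur. Lowering $\mathscr C^2$ to $\mathscr C^{1,1}$ adds the singletons, and lowering it to $\mathscr C^1$ adds the final segments. Without uniform convexity, real analytic norms give exactly the relatively closed sets, and $\mathscr C^\infty$-norms give exactly the relatively closed sets with countably many points removed.

This gives the optimal form of a propagation theorem of Kolasiński and Santilli and shows that neither of its two hypotheses on the norm can be dropped. We also answer in the negative their open problem on the residual set.

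## 1 Introduction

Notation is collected in Section 2. Throughout, $n\ge2$ and $\phi$ is a strictly convex norm on $\mathbf R^n$ of class $\mathscr C^1$. Smoothness of a norm is always understood locally, away from the origin. We call $\phi$ *uniformly convex* if $\phi-\gamma|\cdot|$ is convex for some $\gamma>0$.

Let $K\subseteq\mathbf R^n$ be closed and set $\boldsymbol\delta^\phi_K(z)=\inf\{\phi(z-b):b\in K\}$. Denote by $\Sigma_2^\phi(K)$ the set of points outside $K$ where $\boldsymbol\delta_K^\phi$ is not pointwise twice differentiable, that is, has no second-order Taylor polynomial. The unit normal bundle and the reach function are

$$N^\phi(K)=\{(a,\eta):a\in K,\ \phi(\eta)=1,\ \boldsymbol\delta^\phi_K(a+t\eta)=t\text{ for some }t>0\},$$

$$\boldsymbol r^\phi_K(a,\eta)=\sup\{t:\boldsymbol\delta^\phi_K(a+t\eta)=t\}.$$

The sets $\{a+t\eta:0<t<\boldsymbol r^\phi_K(a,\eta)\}$ are the *normal rays*. The far endpoints of the bounded rays form the cut locus $\operatorname{Cut}^\phi(K)$, and the rays partition the rest of $\mathbf R^n\sim K$. Our subject is the *regular set* of a ray,

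$$G^\phi_K(a,\eta)=\{t:0<t<\boldsymbol r^\phi_K(a,\eta),\ a+t\eta\notin\Sigma_2^\phi(K)\}.$$

The problem of describing $\Sigma_2^\phi(K)$ was raised for the Euclidean norm by Hiriart-Urruty [HU82]. To treat arbitrary closed sets, Kolasiński and Santilli [KS21] introduced the sets

$$K_\sigma=\{a+t\eta:(a,\eta)\in N^\phi(K),\ 0<\sigma t\le\boldsymbol r^\phi_K(a,\eta)\}$$

and a lower reach $\underline{\boldsymbol r}^\phi_K\le\boldsymbol r^\phi_K$, given by

$$\underline{\boldsymbol r}^\phi_K(a,\eta)=\sup\bigl(\{0\}\cup\{\sigma t:\sigma>1,\ 0<t<\boldsymbol r^\phi_K(a,\eta),\ K_\sigma\text{ has density }1\text{ at }a+t\eta\}\bigr).$$

**1.1 Theorem** ([KS21, 1.5]). *Suppose $\phi$ is uniformly convex of class $\mathscr C^2$ and $K$ is closed. Then $\operatorname{Cut}^\phi(K)\subseteq\Sigma_2^\phi(K)$. For each $(a,\eta)\in N^\phi(K)$, the interval $(0,\underline{\boldsymbol r}^\phi_K(a,\eta))$ is contained in $G^\phi_K(a,\eta)$ or is disjoint from it. For $\mathscr H^{n-1}$ almost all $(a,\eta)$, the two reach functions agree and $G^\phi_K(a,\eta)=(0,\boldsymbol r^\phi_K(a,\eta))$.*

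This leaves undecided the points $a+t\eta$ with $\underline{\boldsymbol r}^\phi_K(a,\eta)\le t<\boldsymbol r^\phi_K(a,\eta)$. Those which lie in $\Sigma^\phi_2(K)$ form the *residual set* of [KS21], where it is asked whether all of them do. One may also ask how much of the propagation along rays survives for other norms. We answer both questions.

### The main results

We normalise bounded rays to have length one and write $I=(0,1)$.

**1.2 Theorem** (Classification of regular sets). *Suppose $n\ge3$ and $S\subseteq I$, and fix a row of the table below. There exist a norm $\phi$ in the class of that row, a closed set $K\subseteq\mathbf R^n$, and $(a,\eta)\in N^\phi(K)$ with*

$$\boldsymbol r^\phi_K(a,\eta)=1\quad\text{and}\quad G^\phi_K(a,\eta)=S$$

*if and only if $S$ satisfies the condition of that row.*

| | Class of strictly convex norms | Condition on $S$ |
|---|---|---|
| (a) | uniformly convex, $\mathscr C^2$ | empty, or $I$ |
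| (b) | uniformly convex, $\mathscr C^{1,1}$ | empty, a singleton, or $I$ |
| (c) | uniformly convex, $\mathscr C^1$ | empty, a singleton, or an interval with right endpoint $1$ |
| (d) | real analytic | closed in $I$ |
| (e) | $\mathscr C^k$, for any fixed $1\le k\le\infty$ | $\operatorname{Clos}S\sim S$ is countable |

*Rows (a)–(c) also hold for $n=2$. The $\ell^4$-norm realises all the sets in (d), and a single $\mathscr C^\infty$-norm realises all the sets in (e).*

For instance, with a smooth norm the distance function can be twice differentiable at $a+t\eta$ precisely for irrational $t$. It can never be so precisely for rational $t$.

The next result concerns a fixed norm. Call a $\phi$-unit vector $\eta$ *rigid* if $G^\phi_K(a,\eta)$ is empty or equals $(0,\boldsymbol r^\phi_K(a,\eta))$ whenever $K$ is closed and $(a,\eta)\in N^\phi(K)$.

**1.3 Theorem** (Rigid directions). *Suppose $\phi(\eta)=1$.*

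*(a) Let $\phi$ be of class $\mathscr C^2$. Then $\eta$ is rigid if and only if $\mathrm D^2\phi(\eta)$ has rank $0$ or $n-1$. Otherwise, every relatively closed subset of $I$ is the regular set of a ray of length one and direction $\eta$, with $K$ the boundary of a convex body.*

*(b) Let $\phi$ be uniformly convex of class $\mathscr C^{1,1}$. Then $\eta$ is rigid if and only if $\phi$ is pointwise twice differentiable at $\eta$. Otherwise, every singleton in $(0,\infty)$ is the regular set of a ray of direction $\eta$, with $K$ compact and convex.*

For the $\ell^p$-norm with $2<p<\infty$, the rank in (a) is one less than the number of nonzero coordinates of $\eta$. Propagation therefore fails for all these norms when $n\ge3$.

**1.4 Theorem** (The residual set). *Suppose $\phi$ is uniformly convex of class $\mathscr C^2$.*

*(a) For each closed $K$ there is $Z\subseteq N^\phi(K)$ with $\mathscr H^{n-1}(Z)=0$ and*

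$$\Sigma_2^\phi(K)=\operatorname{Cut}^\phi(K)\cup\{a+t\eta:(a,\eta)\in Z,\ 0<t<\boldsymbol r^\phi_K(a,\eta)\}.$$

*(b) Let $\phi(\eta)=1$, and let $E\subseteq\ker\mathrm D\phi(\eta)$ be nonempty and closed with $\mathscr H^{n-1}(E)=0$. There is a closed set $K$ such that, for every $a\in E$, we have $(a,\eta)\in N^\phi(K)$ and*

$$\underline{\boldsymbol r}^\phi_K(a,\eta)=0,\qquad\boldsymbol r^\phi_K(a,\eta)=\infty,\qquad G^\phi_K(a,\eta)=(0,\infty).$$

Thus the lower reach and the residual set can be removed from the description of $\Sigma_2^\phi(K)$. The question of [KS21] has a negative answer for every norm considered there, and the equality it proposes can fail on a set of Hausdorff dimension $n$.

Apart from [KS21], the closest earlier work we know is that of Chruściel, Delay, Galloway and Howard [CDGH01, §5]. They show that points of twice differentiability of a horizon in a smooth space-time propagate along its generators. The graph of a Euclidean distance function is such a horizon (cf. [CFGH02]), so we claim no priority for the Euclidean case of 1.2(a). Almost everywhere differentiability of the nearest point projection for non-Euclidean norms is studied in [Zaj83] and [Sjö18], and a non-Lipschitz projection is constructed in [BHS16, §6]. Our counterexamples to propagation concern individual rays, and make no assertion about almost every ray.

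The proofs start from the fact that the deviation of $\boldsymbol\delta^\phi_K$ from its linear part decreases along the ray. This alone gives the restriction in 1.2(e). For uniformly convex norms we blow up the Hopf–Lax formula. Here we use two familiar tools: comparison with cones from both ends of a ray, as in [CFM02], and second-order epi-limits of infimal convolutions, as in [PR96] and [RW98, Chapter 13]. The examples for degenerate norms use a direction in which the unit sphere has zero curvature. Nearest points can move far in that direction at a cost of only second order, which lets us prescribe the transversal second derivative separately on the two sides of the ray.

### Applications

**The Eikonal equation.** Let $n\ge3$ and $1<q<2$. The viscosity solution of $\|\operatorname{grad}u\|_{\ell^q}=1$ in a bounded domain, with zero boundary values, is the distance from the boundary in the dual norm. By 1.3(a), its points of twice differentiability on an open characteristic segment can form any relatively closed set, even if the domain is convex.

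**Curvatures of parallel hypersurfaces.** For a uniformly convex $\mathscr C^2$-norm, Lemma 3.3 shows that on every ray with nonempty regular set the inverse of the Hessian, taken on its image, is affine in $t$. This is the classical law for radii of curvature, and it holds up to the cut locus. The construction in 4.1 with $S=I$ shows that this law fails for the $\ell^4$-norm on $\mathbf R^3$, even on a ray consisting entirely of regular points.

## 2 Preliminaries

### Notation

We write $A\sim B$ for set difference, $\operatorname{Clos}A$ for closure, $x\bullet y$ for the inner product, and $W_\natural$ for the orthogonal projection onto a subspace $W$. Countable sets may be finite or empty. We put $d=n-1$. The letters $c,C$ denote positive constants which may change from line to line.

For functions on $\mathbf R^d$ we set $f^\varepsilon(x)=\varepsilon^{-2}f(\varepsilon x)$, and write

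$$f\simeq P\quad\text{if}\quad f(x)=P(x)+o(|x|^2)\ \text{ as }x\to0.$$

If $P$ is continuous and positively $2$-homogeneous, this means that $f^{\varepsilon_j}(x_j)\to P(x)$ whenever $\varepsilon_j\downarrow0$ and $x_j\to x$. It suffices to check this along a subsequence of each given sequence.

### Basic concepts

**2.1 Remark** (Adapted coordinates). Given $(a,\eta)\in N^\phi(K)$, we use affine coordinates $(x,t)\in\mathbf R^d\times\mathbf R$ in which $a=0$, $\eta=(0,1)$, and $\mathrm D\phi(\eta)(x,t)=t$. A linear change of $x$ remains free. Abbreviate $r=\boldsymbol r^\phi_K(a,\eta)\in(0,\infty]$ and $G=G^\phi_K(a,\eta)$. For $t>0$ define

$$L(v)=\phi(v,1)-1,\qquad L_t(x)=\phi(x,t)-t=tL(x/t),\qquad u_t(x)=\boldsymbol\delta^\phi_K(x,t)-t.$$

The function $L$ is strictly convex and of class $\mathscr C^1$, with $L(0)=0$ and $\operatorname{grad}L(0)=0$. By homogeneity, $\phi$ is pointwise twice differentiable at $\eta$ if and only if $L$ is so at $0$. If $\phi$ is of class $\mathscr C^2$, then $\mathrm D^2\phi(\eta)$ and $\mathrm D^2L(0)$ have the same rank.

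The triangle inequality gives

$$u_t(x)\le u_s(y)+L_{t-s}(x-y)\qquad\text{for }0<s<t.\tag{1}$$

In particular $u_t\le u_s$. Since $0\in K$ and $u_T(0)=0$ for $0<T<r$, we also have

$$-L_{T-t}(-x)\le u_t(x)\le L_t(x)\qquad\text{for }0<t<T<r.\tag{2}$$

By strict convexity, $0$ is the only point of $K$ nearest to $(0,t)$ when $0<t<r$. Let $J\subseteq(0,r)$ be a compact interval. If $b\in K$ is nearest to $(x,t)$, compactness shows that $b\to0$ as $x\to0$, uniformly for $t\in J$. Hence $(x,t)-b$ is a positive multiple of a vector $(v(x,t),1)$, where $v(x,t)\to0$ uniformly for $t\in J$. Along the segment from $b$ to $(x,t)$ the distance grows at unit rate. Thus, for small $x$,

$$u_t(x)=u_s\bigl(x-(t-s)v\bigr)+(t-s)L(v),\qquad v=v(x,t),\quad s<t\text{ in }J.\tag{3}$$

**2.2 Remark.** If $r=\infty$, adding the point $(0,2)$ to $K$ changes $r$ to $1$ and $G$ to $G\cap I$. Indeed, the distance function is unchanged near $(0,t)$ for $t\in I$.

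### Auxiliary results

**2.3 Lemma.** *Let $0<t<r$.*

*(a) If $t\in G$, then $u_t\simeq Q_t$ for a quadratic form $Q_t$. Moreover, $Q_t\le Q_s$ for $s<t$ in $G$.*

*(b) Let $Q$ be a quadratic form. Suppose that for every $\varepsilon>0$ there are $0<s<t<s'<r$ such that*

$$u_s(x)\le Q(x)+\varepsilon|x|^2\quad\text{and}\quad u_{s'}(x)\ge Q(x)-\varepsilon|x|^2\qquad\text{for small }x.$$

*Then $t\in G$. This applies in particular if $u_\tau\simeq P_\tau$ for $\tau$ near $t$, where the $P_\tau$ are positively $2$-homogeneous and tend to $Q$ uniformly on the unit sphere as $\tau\to t$.*

*Proof.* In (a), the constant and linear terms vanish by (2), and monotonicity follows from (1). In (b), we have $u_{s'}\le u_\tau\le u_s$ for $s<\tau<s'$. Hence $\boldsymbol\delta^\phi_K(x,\tau)=\tau+Q(x)+o(|x|^2)$ as $(x,\tau)\to(0,t)$. ∎

**2.4 Corollary.** *The set $\operatorname{Clos}G\sim G$ is countable.*

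*Proof.* All but countably many $t\in\operatorname{Clos}G$ are limits of points of $G$ from both sides. At such $t$ the monotone limits $Q_{t-}\ge Q_{t+}$, taken along $G$, exist. The open intervals $(\operatorname{trace}Q_{t+},\operatorname{trace}Q_{t-})$ are pairwise disjoint, so all but countably many are empty. When the traces agree, $Q_{t-}=Q_{t+}$, and 2.3(b) gives $t\in G$. ∎

## 3 Uniformly convex norms

We work in the setting of 2.1 and consider two conditions:

- **(UC)** $L-\frac c2|\cdot|^2$ is convex near $0$ for some $c>0$.
- **(Lip)** $\operatorname{grad}L$ is Lipschitz near $0$.

Uniform convexity of $\phi$ implies (UC), because a Euclidean norm has positive definite Hessian on any affine hyperplane missing the origin. Condition (Lip) holds if $\phi$ is of class $\mathscr C^{1,1}$. Both hold if $\phi$ is of class $\mathscr C^2$ and $\mathrm D^2\phi(\eta)$ has rank $d$.

**3.1 Remark** (Blow-ups). Assume (UC). By compactness of epi-convergence [RW98, 7.6], each sequence $\varepsilon_j\downarrow0$ has a subsequence along which $L^{\varepsilon_j}$ epi-converges to a lower semicontinuous $\Lambda:\mathbf R^d\to[0,\infty]$. This means that $\liminf L^{\varepsilon_j}(v_j)\ge\Lambda(v)$ whenever $v_j\to v$, and that for each $v$ some *recovery sequence* $v_j\to v$ satisfies $L^{\varepsilon_j}(v_j)\to\Lambda(v)$. We call $\Lambda$ a *blow-up*.

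We have $\Lambda(0)=0$, and $\Lambda-\frac c2|\cdot|^2$ is convex and nonnegative. Hence the convex conjugate $H$ of $\Lambda$ is finite and of class $\mathscr C^1$, with $\operatorname{grad}H(0)=0$. A vector $p$ is a subgradient of $\Lambda$ at $v$ exactly when $v=\operatorname{grad}H(p)$, and then $H(p)=p\bullet v-\Lambda(v)$. Under (Lip), $\Lambda$ is finite and the convergence is locally uniform.

In the next three lemmas we assume (UC), fix $0<s<r$, and suppose that

$$u_s\simeq Q,\qquad Q(x)=\tfrac12Ax\bullet x,$$

with $A$ symmetric. We put $W=\operatorname{im}A$ and write $A^{-1}$ for the inverse of $A|W$.

**3.2 Lemma.** *Let $s<t<r$ and $\tau=t-s$, and let $\Lambda$ be a blow-up along $\varepsilon_j$. If $x_j\to x$, then*

$$u_t^{\varepsilon_j}(x_j)\to U(x):=\min_v\{Q(x-\tau v)+\tau\Lambda(v)\}.$$

*The minimum is attained, and each minimiser satisfies $v=\operatorname{grad}H(p)$ with $p=A(x-\tau v)$.*

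*Proof.* We first show that $w=\tau v(z,t)$ satisfies $|w|\le C|z|$ for small $z$. We know that $w\to0$ as $z\to0$. Fix $T\in(t,r)$. By (UC) and (2),

$$L_\tau(w)\ge L_{T-s}(w)+c'|w|^2\ge-u_s(-w)+c'|w|^2,\qquad c'=\frac c2\Bigl(\frac1\tau-\frac1{T-s}\Bigr)>0.$$

By (3), $u_s(z)\ge u_t(z)=u_s(z-w)+L_\tau(w)$. Consequently,

$$c'|w|^2\le u_s(z)+u_s(-w)-u_s(z-w)=Az\bullet w+o(|z|^2+|w|^2),$$

which gives the bound.

The vectors $v_j=v(\varepsilon_jx_j,t)/\varepsilon_j$ are therefore bounded. Along any subsequence with $v_j\to v$, equation (3) gives

$$\liminf u_t^{\varepsilon_j}(x_j)\ge Q(x-\tau v)+\tau\Lambda(v).$$

On the other hand, (1) applied to recovery sequences bounds $\limsup u_t^{\varepsilon_j}(x_j)$ by the infimum of the right side over all $v$. This proves convergence and attainment. At a minimiser, $A(x-\tau v)$ is a subgradient of $\Lambda$ at $v$. ∎

**3.3 Lemma.** *Suppose there is a symmetric map $B:W\to W$ such that, for every blow-up,*

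$$H(p)=\tfrac12Bp\bullet p\qquad\text{for }p\in W.\tag{4}$$

*Then for $s<t<r$ the map $A^{-1}+(t-s)B$ is invertible on $W$, we have $t\in G$, and*

$$u_t\simeq P_t,\qquad P_t(x)=\tfrac12\bigl(A^{-1}+(t-s)B\bigr)^{-1}W_\natural x\bullet W_\natural x.$$

*If (Lip) holds, the same is true for all $0<t<r$.*

*Proof.* For $p\in W$ and $v=\operatorname{grad}H(p)$, equation (4) gives

$$W_\natural v=Bp,\qquad\Lambda(v)=\tfrac12Bp\bullet p.\tag{5}$$

Let $t>s$. In the notation of 3.2,

$$W_\natural x=(A^{-1}+\tau B)p,\qquad U(x)=\tfrac12(A^{-1}+\tau B)p\bullet p.$$

As $x$ is arbitrary, $A^{-1}+\tau B$ maps $W$ onto $W$, and $U=P_t$. This holds for every blow-up, so $u_t\simeq P_t$. Since $P_t$ is continuous in $t$, Lemma 2.3(b) gives $(s,r)\subseteq G$.

Now assume (Lip), let $0<t<s$, and put $\tau=s-t$. Fix a blow-up along $\varepsilon_j$.

*Invertibility.* Suppose $A^{-1}p=\tau Bp$ with $0\ne p\in W$, and let $v=\operatorname{grad}H(p)$. By (5), $\tau Av=p$. Hence $v\ne0$ and $Q(v)=\Lambda(v)/\tau>0$. But $u_s\le L_s$ gives $Q(v)\le\Lambda(v)/s$, which contradicts $\tau<s$. So $A^{-1}-\tau B$ is invertible.

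It follows that the map

$$Y(x)=x-\tau\operatorname{grad}H(Ax)$$

is onto $\mathbf R^d$. Indeed, $W_\natural Y(x)=(A^{-1}-\tau B)Ax$, and $Y(x+z)=Y(x)+z$ for $z\in W^\perp$.

*Convergence along one sequence.* Fix $x$ and set

$$v_j=v(\varepsilon_jx,s)/\varepsilon_j,\qquad y_j=x-\tau v_j,\qquad p_j=\operatorname{grad}L^{\varepsilon_j}(v_j).$$

Since $\varepsilon_jv_j\to0$, it follows from (1), (3) and (Lip) that, for large $j$,

$$u_s^{\varepsilon_j}(x+h)\le u_s^{\varepsilon_j}(x)+p_j\bullet h+C|h|^2\qquad\text{for }|h|\le1.$$

As $u_s^{\varepsilon_j}\to Q$ locally uniformly, the $p_j$ are bounded and converge to $p=Ax$. By (UC) the $v_j$ are bounded. At each of their limit points $p$ is a subgradient of $\Lambda$, so $v_j\to\operatorname{grad}H(p)$. Thus $y_j\to Y(x)$, and (3) and (5) give

$$u_t^{\varepsilon_j}(y_j)\to\tfrac12(A^{-1}-\tau B)p\bullet p=P_t(Y(x)).$$

*Convergence along all sequences.* Let $h_j\to0$. Apply (1) at the pairs of times $(t,s)$ and $(t/2,t)$, using the equality (3) along the segment that ends at $(\varepsilon_jx,s)$. We get

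$$\tau\bigl[L^{\varepsilon_j}(v_j)-L^{\varepsilon_j}(v_j-h_j/\tau)\bigr]\le u_t^{\varepsilon_j}(y_j+h_j)-u_t^{\varepsilon_j}(y_j)\le\tfrac t2\bigl[L^{\varepsilon_j}(v_j+2h_j/t)-L^{\varepsilon_j}(v_j)\bigr].$$

Both bounds tend to zero by (Lip). Since $Y$ is onto, $u_t\simeq P_t$.

We now have $u_t\simeq P_t$ for all $0<t<r$, with $P_s=Q$. Lemma 2.3(b) completes the proof. ∎

The next lemma shows that two regular points on a ray force (4).

**3.4 Lemma.** *Suppose $s<t<r$ and $u_t\simeq\tilde Q$, where $\tilde Q(x)=\frac12\tilde Ax\bullet x$ and $\tilde A$ is symmetric. Then $\operatorname{im}\tilde A=W$, and (4) holds with $(t-s)B=\tilde A^{-1}-A^{-1}$.*

*Proof.* For any blow-up we have $U=\tilde Q$ in 3.2. Given $x$, choose a minimiser $v$ and put $y=x-\tau v$ and $p=Ay$. For all $h$,

$$\tilde Q(x+h)\le Q(y+h)+\tau\Lambda(v),$$

with equality at $h=0$. Hence $\tilde Ax=p$, and $\operatorname{im}\tilde A\subseteq W$. If $\tilde Ax=0$, then $v=0$ and $Ax=0$. By symmetry of the two maps, their images agree. Every $p\in W$ therefore arises in this way, and

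$$\tau H(p)=p\bullet(x-y)-\bigl(\tilde Q(x)-Q(y)\bigr)=\tilde Q(x)-Q(y)=\tfrac12(\tilde A^{-1}-A^{-1})p\bullet p.\qquad∎$$

**3.5 Corollary.** *Assume (UC).*

*(a) If $G$ has at least two points, it is an interval with right endpoint $r$.*

*(b) If (Lip) holds and $G$ has at least two points, then $G=(0,r)$.*

*(c) If (Lip) holds and $\phi$ is pointwise twice differentiable at $\eta$, then $\eta$ is rigid.*

*Proof.* For (a) and (b), apply 3.4 and then 3.3 to each pair $s<t$ in $G$. In (c) there is only one blow-up, and it is a positive definite quadratic form. So (4) holds on every subspace, and 3.3 applies at any $s\in G$. ∎

We turn to the examples.

**3.6 Theorem.** *Suppose $\phi$ is uniformly convex of class $\mathscr C^{1,1}$ and is not pointwise twice differentiable at the unit vector $\eta$. For each $t_0>0$ there is a compact convex set $K$ with $\boldsymbol r^\phi_K(0,\eta)=\infty$ and $G^\phi_K(0,\eta)=\{t_0\}$.*

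*Proof.* For $\phi$-unit vectors $z,\zeta$, convexity of $\phi-\gamma|\cdot|$ gives

$$\mathrm D\phi(\zeta)(\zeta-z)\ge\gamma\bigl(|z|-z\bullet\zeta/|\zeta|\bigr)\ge c|z-\zeta|^2.$$

The inequality between the outer terms persists in adapted coordinates, with another $c$. It implies that the unit ball $\mathbf B^\phi$ lies in a Euclidean ball of fixed radius tangent to it at any prescribed boundary point.

Let $\Delta$ be the closed Euclidean ball with centre $(0,t_0-\rho)$ and radius $\rho$. For large $\rho$, each point of $\partial\Delta$ lies in a translate of $t_0\mathbf B^\phi$ contained in $\Delta$, as in Blaschke's rolling theorem. At $(0,t_0)$ this translate is $t_0\mathbf B^\phi$ itself. Hence the compact convex set

$$K=\{z:z+t_0\mathbf B^\phi\subseteq\Delta\}$$

satisfies $K+t_0\mathbf B^\phi=\Delta$ and $0\in K\subseteq\{t\le0\}$. In particular $r=\infty$, and $\boldsymbol\delta^\phi_K=t_0$ on $\partial\Delta$.

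The distance function is convex and vanishes at $0$. Together with (1), this gives $u_t(x)\le u_s(x)\le\frac st u_t(\frac tsx)$ for $s<t$. Thus, for every $t>0$,

$$u_t(x)\ \text{ lies between }\ u_{t_0}(x)\ \text{ and }\ \tfrac t{t_0}u_{t_0}\bigl(\tfrac{t_0}tx\bigr).\tag{6}$$

Near $(0,t_0)$, the sphere $\partial\Delta$ is the graph $t=t_0-g(x)$ of a radial function, with $g\simeq|x|^2/(2\rho)$. So $u_{t_0-g(x)}(x)=g(x)$. Putting $\lambda(x)=t_0/(t_0-g(x))$, we obtain

$$u_{t_0}(x)\le g(x)\le\lambda(x)^{-1}u_{t_0}(\lambda(x)x).$$

The radial map $x\mapsto\lambda(x)x$ is a homeomorphism near $0$, and $\lambda(x)\to1$. Hence $u_{t_0}\simeq|x|^2/(2\rho)$. By (6) and 2.3(b), $t_0\in G$.

If $G$ had another point, 3.4 would give (4) with $W=\mathbf R^d$. All blow-ups would then have the same quadratic conjugate. Being finite, they would all equal one quadratic form $\Lambda$. By (Lip) this gives $L\simeq\Lambda$, contrary to the hypothesis. ∎

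**3.7 Theorem.** *There are a uniformly convex $\mathscr C^1$-norm $\phi$ and a unit vector $\eta$ such that, for each $t_0>0$, both $[t_0,\infty)$ and $(t_0,\infty)$ are regular sets of infinite rays of direction $\eta$.*

*Proof.* Let $\nu$ be the gauge of the closed Euclidean $1$-neighbourhood of the disc $\{(x,0):|x|\le1\}$. It is convex, even, and of class $\mathscr C^1$ away from $0$. Write $\nu(v,1)=1+\chi(|v|)$. The function $\chi$ is continuous, nondecreasing and unbounded. It vanishes exactly on $[0,1]$, and $\chi(\lambda)\le\lambda$.

Put $w_k=2^{-4^k}$ and $\eta=(0,1)$, and define

$$\phi(x,t)=c_0\Bigl(|(x,t)|+\sum_{k\ge1}w_k^{3/2}\,\nu(x/w_k,t)\Bigr),$$

where $c_0$ makes $\phi(\eta)=1$. The gradient of the $k$-th summand is $O(w_k^{1/2})$, so $\phi$ is a uniformly convex $\mathscr C^1$-norm. The coordinates are adapted, and $L$ is radial and increasing in $|v|$. Since $w_{k+1}=w_k^4$,

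$$L(\lambda w_ke_1)=c_0w_k^{3/2}\chi(\lambda)+O(w_k^2)\qquad\text{as }k\to\infty,$$

uniformly for bounded $\lambda\ge0$. Indeed, the terms with index below $k$ vanish, and those with index above $k$ add up to $O(w_k^3)$.

Choose positive numbers $\lambda_k,b_k$ in one of two ways:

$$\text{(i)}\quad\lambda_k=1,\ \ b_k^2=w_k^{3/2};\qquad\qquad\text{(ii)}\quad\chi(\lambda_k)=1/k,\ \ b_k^2=w_k^{3/2}/k.$$

In both cases $\lambda_k\to1$, $w_k/b_k\to0$ and $b_{k+1}/b_k\to0$. For large $k$, the open balls in $\mathbf R^d$ with centres $b_ke_1$ and radii $t_0\lambda_kw_k$ have disjoint closures and miss $0$. Let $F$ be the complement of their union and $K=F\times\{0\}$. Then $r=\infty$ and

$$u_t(x)=L_t(\operatorname{dist}(x,F)e_1).$$

This function vanishes on $F$, which has density one at $0$. Hence the only possible form $Q_t$ is zero. On the $k$-th ball we have $|x|=(1+o(1))b_k$, and the maximum of $u_t/b_k^2$ there equals

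$$c_0t\,\chi(t_0/t)+o(1)\quad\text{in case (i)},\qquad c_0t\,k\,\chi(t_0\lambda_k/t)+o(1)\quad\text{in case (ii)},$$

locally uniformly in $t>0$. In case (i) the limit is continuous in $t$ and vanishes exactly for $t\ge t_0$, so $G=[t_0,\infty)$. In case (ii) the expression is at least $c_0t+o(1)$ for $t\le t_0$, and tends to zero locally uniformly for $t>t_0$. So $G=(t_0,\infty)$. ∎

## 4 Norms with degenerate curvature

Given $S\subseteq I$, we fix in this section a smooth function $\beta$ on $\mathbf R$ whose zero set is $\operatorname{Clos}S$ and which satisfies $|\beta|,|\beta'|,|\beta''|\le\frac12$ on $[0,1]$.

**4.1 Theorem.** *Suppose $\phi$ is of class $\mathscr C^2$, $\phi(\eta)=1$, and $\mathrm D^2\phi(\eta)$ has rank $k$ with $0<k<d$. Let $S$ be closed in $I$. There is a bounded open convex set $\Omega$ such that $K=\partial\Omega$ satisfies $\boldsymbol r^\phi_K(0,\eta)=1$ and $G^\phi_K(0,\eta)=S$.*

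*Proof.* Choose adapted coordinates with $x=(x',x'')\in\mathbf R^k\times\mathbf R^{d-k}$ and $L\simeq\frac12|v'|^2$.

*Step 1: functionals of norm one.* We claim that for small $\lambda_0>0$, all $|\lambda|\le\lambda_0$ and all $2\le\theta\le6$, there is $q(\lambda,\theta)\in\mathbf R^{d-k}$ such that

$$(x,t)\mapsto\lambda x_1+q(\lambda,\theta)\bullet x''+\bigl(1-\tfrac12\theta\lambda^2\bigr)t\tag{7}$$

has norm one with respect to $\phi$. Moreover, $q(0,\theta)=0$ and $q(\lambda,\theta)=o(\lambda)$ uniformly in $\theta$.

By convexity there is $\rho>0$ with $L(v',0)\ge\frac14\min\{|v'|^2,\rho|v'|\}$ for all $v'$. For $|\lambda|\le\rho/4$ it follows that

$$\lambda v_1-\tfrac12\theta\lambda^2\le\lambda v_1-\lambda^2\le L(v',0).$$

So on the subspace $\{x''=0\}$ the functional (7) is at most $\phi$ where $t>0$. Where $t\le0$ it is at most $\lambda x_1\le\phi$, provided $\lambda_0$ is small. By the Hahn–Banach theorem, some $q$ gives (7) norm at most one. That norm is a continuous unbounded function of $q$, because $k<d$. Hence some $q$ gives norm exactly one.

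Any such $q$ satisfies $q\bullet v''\le L(0,v'')+3\lambda^2$ for all $v''$, while $L(0,v'')=o(|v''|^2)$. Thus $q=0$ if $\lambda=0$. Taking $v''$ in the direction of $q$ with length $N|\lambda|$, we obtain $\limsup_{\lambda\to0}\sup_\theta|q|/|\lambda|\le3/N$ for every $N$. The claim follows. We may also assume that $|q|\le|\lambda|$.

*Step 2: the domain.* Define

$$\psi_\pm(t)=5-3t-t^2\pm\beta(t).$$

On $[0,1]$ these functions are concave, with $\psi_\pm\ge\frac12$ and $2\le-\psi_\pm'\le6$. For $0\le\pm\lambda\le\lambda_0$ and $0\le s\le1$, set

$$\ell_{\lambda,s}(x,t)=t+\lambda x_1+q\bigl(\lambda,-\psi'_\pm(s)\bigr)\bullet x''+\tfrac12\lambda^2\bigl(\psi_\pm(s)+\psi_\pm'(s)(t-s)\bigr).$$

By Step 1, the linear part of each $\ell_{\lambda,s}$ has norm one. Let $f$ be the infimum of all these functions, of $2-t$, and of the functions $2\pm c_ix_i$ for $1\le i\le d$, where $c_i>0$ gives $c_ix_i$ norm one. Then $f$ is finite, concave and $1$-Lipschitz for $\phi$. Since $\ell_{0,s}=t$, the open convex set $\Omega=\{f>0\}$ is bounded.

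For $K=\partial\Omega$ we have $\boldsymbol\delta^\phi_K=f$ in $\Omega$. Indeed, $f\le\boldsymbol\delta^\phi_K$ because $f$ vanishes on $K$. Conversely, in $\Omega$ each of our affine functions is the distance from a hyperplane missing $\Omega$, so it is at least $\boldsymbol\delta^\phi_K$.

Concavity of $\psi_\pm$ gives

$$\ell_{\lambda,s}(x,t)-t\ge\lambda x_1+q\bullet x''+\tfrac12\lambda^2\psi_\pm(t)\qquad\text{for }0\le t\le1,\tag{8}$$

with equality when $s=t$. Thus $f(0,t)=t$ on $[0,1]$. Since $f\le2-t$, we get $0\in K$ and $r=1$.

*Step 3: the expansion.* Near $(0,t)$ with $t\in I$, only the functions $\ell_{\lambda,s}$ matter in the infimum. The right side of (8) can be negative only if $|\lambda|\le8|x|$, and then $q\bullet x''=o(|x|^2)$. The minimum of $\lambda x_1+\frac12\lambda^2\psi_\pm(t)$ is attained in this range, at a $\lambda$ whose sign is opposite to that of $x_1$. Therefore

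$$u_t\simeq P_t,\qquad P_t(x)=-\frac{x_1^2}{2\psi_\mp(t)}\quad\text{for }\pm x_1\ge0.$$

The function $P_t$ depends continuously on $t$, and it is a quadratic form exactly when $\beta(t)=0$. Lemma 2.3 gives $G=I\cap\operatorname{Clos}S=S$. ∎

For analytic norms no other sets occur.

**4.2 Lemma.** *If $\phi$ is real analytic, then $G$ is closed in $(0,r)$.*

*Proof.* Put $\mathcal E(v)=v\bullet\operatorname{grad}L(v)-L(v)$, so that $\partial_tL_t(x)=-\mathcal E(x/t)$. By strict convexity, $\rho\mapsto\mathcal E(\rho e)$ is positive and increasing on $(0,\infty)$ for each unit vector $e$. We claim that

$$\mathcal E(v)\le C\,\mathcal E(v/2)\qquad\text{for small }v.\tag{9}$$

Expand $\mathcal E(\rho e)=\sum_ja_j(e)\rho^j$. For each $e$ some $a_j(e)$ is nonzero. By compactness of the sphere there is $m$ such that

$$M(\rho,e):=\sum_{j\le m}|a_j(e)|\rho^j\ge c\rho^m\qquad\text{for }|e|=1,\ 0<\rho\le1.$$

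The Taylor remainder is $O(\rho^{m+1})$, and all norms on polynomials of degree at most $m$ are equivalent. Hence $\mathcal E(\rho e)=\max_{0\le\lambda\le1}|\mathcal E(\lambda\rho e)|$ is comparable to $M(\rho,e)$ for small $\rho$, uniformly in $e$. This proves (9).

Let $J\subseteq(0,r)$ be a compact interval. Choose $0<s<\min J$ and $\kappa>0$ with $\max J+\kappa<r$. For $t\in J$ and small $x$, put $v=v(x,t)$, $w=(t-s)v$, and

$$g(\tau)=u_s(x-w)+L_{\tau-s}(w)\qquad\text{for }\tau>s.$$

By (1) and (3), $g(\tau)\ge u_\tau(x)$ with equality at $\tau=t$. Using (2) and $L(z)=O(|z|^2)$, we find

$$\kappa\,\mathcal E\Bigl(\frac{t-s}{t+\kappa-s}\,v\Bigr)\le g(t)-g(t+\kappa)\le u_t(x)-u_{t+\kappa}(x)\le C|x|^2.$$

A bounded number of applications of (9) gives $\mathcal E(v)\le C|x|^2$, uniformly for $t\in J$. Wherever the Lipschitz function $t\mapsto u_t(x)$ is differentiable, its derivative equals $g'(t)=-\mathcal E(v)$. Thus

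$$|u_t(x)-u_\tau(x)|\le C|t-\tau|\,|x|^2\qquad\text{for }t,\tau\in J\text{ and small }x.$$

If points $t_j\in G$ converge to an interior point $t$ of $J$, this estimate shows that the forms $Q_{t_j}$ converge to a form $Q$. It also verifies the hypothesis of 2.3(b) for $Q$. So $t\in G$. ∎

Inequality (9) can fail for smooth norms. The next construction uses this to make the transversal second derivative jump along the ray.

**4.3 Theorem.** *For $n\ge3$ there are a strictly convex $\mathscr C^\infty$-norm $\phi$ and a unit vector $\eta$ with the following property. Whenever $S\subseteq I$ and $\operatorname{Clos}S\sim S$ is countable, there is a compact set $K$ with $\boldsymbol r^\phi_K(0,\eta)=\infty$ and $G^\phi_K(0,\eta)\cap I=S$.*

*Proof.* *Step 1: the norm.* Write $x=(x',x_d)\in\mathbf R^{d-1}\times\mathbf R$. Choose a smooth even function $f$ on $\mathbf R$ with $f''>0$ away from $0$ and $f(z)=e^{-1/|z|}$ for small $z\ne0$. Let $\phi$ have unit ball

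$$\{(x,t):|x'|^2+f(x_d)+t^2\le1\}.$$

This norm is smooth and strictly convex, and the coordinates are adapted to $\eta=(0,1)$. The number $L=L(v)$ satisfies

$$2L+L^2=|v'|^2+(1+L)^2f\bigl(v_d/(1+L)\bigr).$$

For small $v$ with $v_d\ne0$ we have $f(v_d/(1+L))=f(v_d)e^{-L/|v_d|}=f(v_d)+o(L)$, because $f(v_d)/|v_d|\to0$. Hence

$$L(v)=\tfrac12(1+o(1))\bigl(|v'|^2+f(v_d)\bigr)\qquad\text{as }v\to0.\tag{10}$$

*Step 2: the set.* List the points of $(I\cap\operatorname{Clos}S)\sim S$ without repetition as $c_1,c_2,\dots$. For $b\in I$ put

$$m(b)=3-2b+\sum_{i:\,c_i>b}2^{-i},\qquad m_\pm=m\pm\beta.$$

The functions $m_\pm$ are decreasing and right-continuous, with values in $[\frac12,5]$. They jump exactly at the points $c_i$.

Fix a small $\lambda_0>0$. For $0<|\lambda|\le\lambda_0$ define $\omega(\lambda)>0$ by

$$f(\omega(\lambda))=\begin{cases}\lambda^2/\log(1/|\lambda|)&\text{if }\lambda>0,\\ \lambda^2\log(1/|\lambda|)&\text{if }\lambda<0.\end{cases}$$

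Then $\omega(\lambda)\log(1/|\lambda|)\to\frac12$ as $\lambda\to0$. Let $K$ be the closure of the set of points $(y,-g)$ with

$$y=\lambda e_1+b\,\omega(\lambda)e_d,\qquad g=\tfrac12m_\pm(b)\lambda^2,\qquad0<\pm\lambda\le\lambda_0,\quad b\in I.$$

This set is compact and $0\in K\subseteq\{t\le0\}$, so $r=\infty$. Moreover,

$$u_t(x)=\inf_{\lambda,b}\{g+L_{t+g}(x-y)\}.$$

*Step 3: the expansion.* Fix $t\in I$ and set

$$M_+(t)=m_+(t),\qquad M_-(t)=\lim_{b\uparrow t}m_-(b).$$

Let $\varepsilon_j\downarrow0$ and $x_j\to x$. We claim that

$$u_t^{\varepsilon_j}(x_j)\to\tfrac12\min_{\mu\in\mathbf R}\bigl\{M_{\operatorname{sign}\mu}(t)\mu^2+t^{-1}|x'-\mu e_1|^2\bigr\},\tag{11}$$

where the first term is zero for $\mu=0$.

By (2), $u_t(\varepsilon_jx_j)=O(\varepsilon_j^2)$. Since $g\ge\lambda^2/4$, only parameters $\lambda=O(\varepsilon_j)$ matter in the infimum. For these, (10) gives

$$g+L_{t+g}(\varepsilon_jx_j-y)=\tfrac12(1+o(1))\bigl(m_\pm(b)\lambda^2+t^{-1}|\varepsilon_jx_j'-\lambda e_1|^2+t\Phi\bigr)\tag{12}$$

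uniformly in $b$, where

$$\Phi=f\Bigl(\frac{b\,\omega(\lambda)-\varepsilon_jx_{j,d}}{t+g}\Bigr).$$

Consider parameters $(\lambda_j,b_j)$ with $\lambda_j/\varepsilon_j\to\mu\ne0$ and $\inf_jb_j>0$, and write $\omega_j,g_j,\Phi_j$ for the corresponding values. Then $\varepsilon_j/\omega_j^2\to0$, so

$$\frac{t+g_j}{b_j\omega_j-\varepsilon_jx_{j,d}}=\frac t{b_j\omega_j}+o(1),\qquad\text{and hence}\qquad\Phi_j=(1+o(1))f(\omega_j)^{t/b_j}.$$

The definition of $\omega$ now gives the following.

- If $\mu>0$, then $\Phi_j/\varepsilon_j^2$ tends to $0$ when $b_j=t$, and to $\infty$ when $\liminf b_j>t$.
- If $\mu<0$, then $\Phi_j/\varepsilon_j^2$ tends to $0$ when $b_j=b<t$ is fixed, and to $\infty$ when $b_j\ge t$.

For the upper bound in (11), take $\lambda_j=\varepsilon_j\mu$ in (12). Use $b_j=t$ if $\mu>0$. If $\mu<0$, use $b_j=b<t$ and then let $b\uparrow t$. The case $\mu=0$ follows by continuity in $\mu$.

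For the lower bound, choose $(\lambda_j,b_j)$ attaining the infimum up to $o(\varepsilon_j^2)$. Then $\Phi_j=O(\varepsilon_j^2)$. Pass to a subsequence realising the lower limit, along which $\lambda_j/\varepsilon_j\to\mu$. If $\mu>0$, then $\limsup b_j\le t$, so right-continuity gives $\liminf m_+(b_j)\ge M_+(t)$. If $\mu<0$, then $b_j<t$ for large $j$, so $m_-(b_j)\ge M_-(t)$. In these cases, and also if $\mu=0$, discarding $\Phi_j\ge0$ in (12) gives the lower bound. This proves (11).

Computing the minimum, we obtain $u_t\simeq P_t$, where

$$P_t(x)=\frac{x_1^2}{2\bigl(t+1/M_\pm(t)\bigr)}+\frac1{2t}\sum_{1<i<d}x_i^2\qquad\text{for }\pm x_1\ge0.$$

*Step 4: the regular set.* By construction,

$$M_+(t)-M_-(t)=\begin{cases}2\beta(t)\ne0&\text{if }t\in I\sim\operatorname{Clos}S,\\-2^{-i}&\text{if }t=c_i,\\0&\text{if }t\in S.\end{cases}$$

So $P_t$ is a quadratic form exactly for $t\in S$. At these points both $M_+$ and $M_-$ are continuous. Lemma 2.3 gives $G\cap I=S$. ∎

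*Proof of Theorem 1.2.* Necessity follows from 3.5 in rows (a)–(c), from 4.2 in row (d), and from 2.4 in row (e).

For sufficiency we shorten infinite rays by means of 2.2. With the Euclidean norm, $K=\{t\le0\}$ gives $I$. The set $K=\{x_1\le0,\ t\le0\}$ gives $\varnothing$, since then $u_t\simeq\max\{x_1,0\}^2/(2t)$. Singletons come from 3.6, applied at $\eta=e_n$ to

$$\phi(z)=|z|+\varepsilon\,z_1|z_1|z_n/|z|^2.$$

For small $\varepsilon>0$ this is a uniformly convex $\mathscr C^{1,1}$-norm which is not pointwise twice differentiable at $e_n$. The remaining sets in (c) come from 3.7. For (d), apply 4.1 to the $\ell^4$-norm at $\eta=2^{-1/4}(1,1,0,\dots,0)$, where the Hessian has rank one. Row (e) follows from 4.3. ∎

*Proof of Theorem 1.3.* If the rank in (a) is zero, then $L\simeq0$, and (2) with 2.3(b) gives $G=(0,r)$. Rank $n-1$ is covered by 3.5(c), and all other ranks by 4.1. Part (b) follows from 3.5(c) and 3.6. ∎

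## 5 The residual set

The example below modifies the one in [KS21, 4.17]. The difference is that the gaps of $K$ are much smaller than their distance from the base point.

*Proof of Theorem 1.4.* For (a), let $Z=\{(a,\eta):G^\phi_K(a,\eta)=\varnothing\}$. Every direction is rigid by 3.5(c). Theorem 1.1 supplies $\operatorname{Cut}^\phi(K)\subseteq\Sigma_2^\phi(K)$ and $\mathscr H^{n-1}(Z)=0$, and the formula follows.

For (b), choose adapted coordinates with $L\simeq\frac12|v|^2$, and regard $E$ as a subset of $\mathbf R^d$. By subdividing a Whitney decomposition, write $\mathbf R^d\sim E$ as a union of closed cubes $\Gamma$ with disjoint interiors and

$$\operatorname{diam}\Gamma\le\operatorname{dist}(\Gamma,E)^2.$$

Let $F$ be the complement of the union of their interiors, and put $K=F\times\{0\}$.

Fix $a\in E$ and translate it to $0$. Then $\operatorname{dist}(x,F)\le|x|^2$, so

$$0\le u_t(x)=\min_{y\in F}L_t(x-y)\le C|x|^4/t.$$

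Therefore $r=\infty$ and $G=(0,\infty)$.

It remains to show that $K_\sigma$ does not have density one at $(0,t_0)$ for any $t_0>0$ and $\sigma>1$. Choose $\kappa<1$ with $\kappa\sigma>\max\{1,\sigma-1\}$. Let $(x,t)\in K_\sigma$, with $x$ in the interior of a cube $\Gamma$ of side $l$. By the definition of $K_\sigma$, there is $y\in F$ such that $(y,0)$ is nearest both to $(x,t)$ and to $(z,\sigma t)$, where $z=y+\sigma(x-y)$. In particular, $y$ minimises $L_{\sigma t}(z-\cdot)$ on $F$.

If $(x,t)$ is close enough to $(0,t_0)$, then $z-y$ is small, and $L\simeq\frac12|v|^2$ yields

$$\operatorname{dist}(z,F)\ge\kappa|z-y|=\kappa\sigma|x-y|.$$

The open ball with centre $z$ and radius $\kappa\sigma|x-y|$ thus misses $F$. It contains $x$, since $|z-x|=(\sigma-1)|x-y|$ and $x\ne y$. So it lies in $\Gamma$, and

$$\operatorname{dist}(x,\partial\Gamma)\le|x-y|\le\frac l{2\kappa\sigma}.$$

Near $(0,t_0)$, the set $K_\sigma$ therefore misses the cylinders over the concentric open cubes of side $(1-1/(\kappa\sigma))l$. The cubes $\Gamma$ cover almost all of $\mathbf R^d$, and those meeting $\{|x|\le\rho\}$ have diameter at most $\rho^2$. Hence the union of these cylinders has density $(1-1/(\kappa\sigma))^d>0$ at $(0,t_0)$. It follows that $\underline{\boldsymbol r}^\phi_K(a,\eta)=0$. ∎

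## References

[BHS16] I. Bárány, D. Hug, R. Schneider, *Affine diameters of convex bodies*, Proc. Amer. Math. Soc. 144 (2016); arXiv:1403.7158.

[CDGH01] P. T. Chruściel, E. Delay, G. J. Galloway, R. Howard, *Regularity of horizons and the area theorem*, Ann. Henri Poincaré 2 (2001), 109–178.

[CFGH02] P. T. Chruściel, J. H. G. Fu, G. J. Galloway, R. Howard, *On fine differentiability properties of horizons and applications to Riemannian geometry*, J. Geom. Phys. 41 (2002), 1–12.

[CFM02] L. A. Caffarelli, M. Feldman, R. J. McCann, *Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs*, J. Amer. Math. Soc. 15 (2002), 1–26.

[HU82] J.-B. Hiriart-Urruty, *At what points is the projection mapping differentiable?*, Amer. Math. Monthly 89 (1982), 456–458.

[KS21] S. Kolasiński, M. Santilli, *Regularity of the distance function from arbitrary closed sets*, arXiv:2106.15955.

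[PR96] R. A. Poliquin, R. T. Rockafellar, *Generalized Hessian properties of regularized nonsmooth functions*, SIAM J. Optim. 6 (1996), 1121–1137.

[RW98] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[Sjö18] T. Sjödin, *On almost everywhere differentiability of the metric projection on closed sets in $l^p(\mathbb R^n)$, $2<p<\infty$*, Czechoslovak Math. J. 68 (2018), 943–951.

[Zaj83] L. Zajíček, *On differentiation of metric projections in finite dimensional Banach spaces*, Czechoslovak Math. J. 33 (1983), 325–336.
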